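# The Gladiator Game Against an Uncertain Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gladiator game of Rinott, Scarsini and Yu, each of two teams divides a fixed strength among its members, and in equilibrium the positive shares within a team are equal. We ask how much of this structure remains when a team is uncertain about its opponent. For every $K$ we construct a game with $K$ types of opponent in which the team uses $K$ different positive strengths in every equilibrium. No best response to a mixture of $K$ lineups of at most two gladiators uses more, and for evenly split lineups of any size the number is at most $K+1$. One restriction holds under every belief: if four gladiators of an optimal team have strengths $p<q\le r<s$, then one of $q-p$ and $s-r$ is at least twice the other. The constant $2$ is best possible. Together with a matching construction, this shows that a fraction $\exp(-\Theta(m^2))$ of the allocations among $m$ gladiators are optimal under some belief.

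## 1 Introduction

Borel (1921) asked how two commanders should spread limited forces over several battlefields when each field goes to the side that sends more. Important cases of this *Colonel Blotto game* were solved by Gross and Wagner (1950), Roberson (2006) and Hart (2008). In these works each commander knows the size of the enemy's army. Adamo and Matros (2009) made the budgets private information, and Paarporn et al. (2021) studied a General Lotto game in which one budget is private and the other is public.

In the *gladiator game* of Kaminsky, Luks and Nelson (1984), two teams fight duels until one team has no members left. Rinott, Scarsini and Yu (2012) let each coach allocate a commonly known total strength. They proved that the stronger team splits its strength evenly, and that the weaker team splits it evenly over a subset of its members. Call the distinct positive strengths in a team its *ranks*. Their key result (Theorem 4.3(a)) says that every best response to a known, evenly split opponent has one rank.

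In this paper we study how far that result extends when the opponent is not known. We prove the following.

1. With $K$ types of opponent, each splitting evenly, equilibrium can require $K$ ranks. This is the maximum for $K$ lineups of at most two gladiators. It is within one of the maximum for $K$ evenly split lineups of any size.
2. Under every belief, two nonoverlapping positive gaps between disjoint pairs of gladiators in an optimal team differ by a factor of at least $2$. No larger factor is valid.
3. Over all beliefs and team sizes, the largest number of strengths in an optimal team that differ pairwise by at least a fraction $\delta$ of the total is $\Theta(\log(1/\delta))$.
4. The allocations among $m$ gladiators that are optimal under some belief fill a fraction $\exp(-\Theta(m^2))$ of the strategy set.

These are statements about the weights that maximize the probability that a weighted sum of exponential variables exceeds an independent threshold. For a constant threshold, Abbe, Huang and Telatar (2013) proved that the positive weights are equal. Székely and Bakirov (2003) solved the corresponding problem for Gaussian quadratic forms. Comparisons under majorization appear in Bock et al. (1987) and Yu (2017), and recent extremal results for moments in Brazitikos, Tang and Tkocz (2026). These papers treat particular objective functions. We know of no earlier restriction on the maximizer that holds for every distribution of the threshold.

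Our upper bounds on the number of ranks extend the perturbation and variation diminishing arguments of Székely and Bakirov, of Abbe, Huang and Telatar, and of Rinott, Scarsini and Yu. The factor $2$ comes from a cycle of four large perturbations. The examples use Gaussian quadrature to turn polynomial objective functions into games.

Section 2 sets up the model and Section 3 states the theorems. Section 4 presents the tools, Section 5 contains the proofs, and Section 6 discusses scope and open problems.

## 2 The model

Team $A$ has $m\ge2$ gladiators and total strength $c>0$. Its coach chooses an allocation in
$$\mathcal A=\Big\{x\in\mathbb R_+^m:\ \sum_i x_i=c\Big\}.$$
Team $B$ fields a *lineup* $(b_1,\dots,b_n)$, from which we omit gladiators of strength zero. A gladiator of strength $u$ beats one of strength $v$ with probability $u/(u+v)$. The loser leaves, and the winner fights on with unchanged strength.

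Let $X_i,Y_j$ be independent standard exponential variables, and put $S_x=\sum_i x_iX_i$. Kaminsky, Luks and Nelson (1984) showed that $A$ wins with probability
$$F(x)=\mathbb P(S_x>W),\tag{2.1}$$
where $W=\sum_j b_jY_j$. If the lineup is random, (2.1) holds with a mixture of such laws. More generally, we call the law of any random variable $W\in(0,\infty)$, independent of the $X_i$, a *belief*. A *best response* to it is a maximizer of $F$ on $\mathcal A$.

In the *game with $K$ types*, team $B$ has $n_k$ gladiators and total strength $c_k$ with probability $\pi_k$, for $k=1,\dots,K$. Only the coach of $B$ learns $k$. The coaches allocate simultaneously, and each maximizes his probability of winning.

We call $a\in\mathcal A$ *realizable with $K$ types* if there is such a game, with $n_k\le2$ and $c_k>c$ for all $k$, in which

- the even split is a strictly dominant strategy for every type of $B$, and
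- the best responses of $A$ to these even splits are exactly the permutations of $a$.

In every equilibrium of that game, pure or mixed, $A$ uses only permutations of $a$. We call $a$ *realizable* if this holds for some finite $K$. Multiplying all strengths by a constant changes nothing, so in examples we may choose $c$ freely.

## 3 Main results

The first theorem relates the number of ranks to the number of possible opponents.

**Theorem 3.1.**

(a) *A best response to a mixture of $K$ lineups, each with at most two gladiators, has at most $K$ ranks.*

(b) *A best response to a mixture of $K$ evenly split lineups, of any sizes and total strengths, has at most $K+1$ ranks.*

(c) *For every $K\ge2$, some allocation among $m=K$ gladiators has $K$ ranks and is realizable with $K$ types.*

For a small example, let $m=2$ and $c=3$. Let the opposing lineup be $(4)$ with probability $0.12$ and $(12,12)$ otherwise. In terms of $e=x_1x_2\in[0,9/4]$, team $A$ loses with probability
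$$0.12\,\frac{16}{28+e}+0.88\,\frac{144(216+3e)}{(180+e)^2}.$$
The derivative is negative at $e=0$ and positive at $e=9/4$, so every best response has two ranks.

One might now expect every allocation to be optimal under a suitable belief. The next theorem shows otherwise.

**Theorem 3.2.** *Let four different gladiators in an allocation $a$ have strengths $p<q\le r<s$. Put $\alpha=q-p$ and $\beta=s-r$.*

(a) *If $a$ is a best response to some belief, then $\max(\alpha,\beta)\ge2\min(\alpha,\beta)$.*

(b) *If $m=4$, $p>0$, $\max(\alpha,\beta)>2\min(\alpha,\beta)$ and $r-q\ge10^{10}\max(\alpha,\beta)$, then $a$ is realizable.*

For instance, a team that contains the strengths $1,2,3,4$ or $1,2,2,3$ is never optimal, whatever its other members and whatever the belief. Part (b) shows that the constant $2$ cannot be improved. The last theorem shows that this one restriction gives the right order of magnitude for large teams.

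**Theorem 3.3.** *There is an absolute constant $C>1$ such that the following hold for all $m\ge2$.*

(a) *If a best response to some belief contains $L$ strengths that differ pairwise by at least $\delta c$, where $0<\delta<1$, then $L\le2\log_2(1/\delta)+3$. Some realizable allocation has $m$ ranks that differ pairwise by at least $C^{-m}c$.*

(b) *The allocations that are best responses to some belief lie in a subset of $\mathcal A$ of relative volume at most $2^{-m^2/8+Cm\log m}$. The realizable allocations contain a subset of relative volume at least $C^{-m^2}$.*

## 4 Probability identities and divided differences

For $x\in\mathbb R^m$ put $P_x(t)=\prod_i(t-x_i)$. The divided difference of a function $\Psi$ at $x$ is
$$\Psi[x]=\sum_{i=1}^m\frac{\Psi(x_i)}{P_x'(x_i)}=\frac1{(m-1)!}\,\mathbb E\,\Psi^{(m-1)}\Big(\sum_iU_ix_i\Big),\tag{4.1}$$
where $U$ is uniform on the unit simplex. The first expression requires distinct nodes. The second, the Hermite–Genocchi formula, requires $\Psi\in C^{m-1}$. We use the following standard rules (see de Boor, 2005):
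$$(P_z\Psi)[y,z]=\Psi[y],\qquad \Psi[y,z]=(\Psi/P_z)[y]+(\Psi/P_y)[z],\tag{4.2}$$
$$\frac{\partial}{\partial x_i}\Psi[x]=\Psi[x,x_i],\qquad t^{m-1+j}[x]=h_j(x).\tag{4.3}$$
In the second rule of (4.2), the vectors $y$ and $z$ must have no common value. The $h_j$ are defined by $\sum_jh_j(x)z^j=\prod_i(1-x_iz)^{-1}$, with $h_j=0$ for $j<0$. In particular, a polynomial of degree at most $m$ has a constant divided difference on $\mathcal A$.

Given a belief and $a\in\mathcal A$, define for $t>0$
$$R(t)=\mathbb E\,e^{-W/t},\qquad \phi(t)=\frac{F(a,t)-F(a)}t=\frac1t\,\mathbb E\big[e^{-(W-S_a)/t};\,S_a\le W\big].$$
Thus $\phi(t)$ is the gain per unit of strength from an additional gladiator of strength $t$. It is analytic on $(0,\infty)$, and
$$0<\phi(t)\le1/t,\qquad \lim_{t\to\infty}t\phi(t)=\mathbb P(S_a\le W)>0.\tag{4.4}$$

**Proposition 4.1.** *Let $\Phi(t)=t^{m-1}R(t)$.*

(a) *If all $a_i>0$, then $F(a)=\Phi[a]$ and $\phi(t)=\Phi[a,t]$.*

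(b) *Let $a'$ be obtained from any $a\in\mathcal A$ by replacing two coordinates $a_i,a_j$ with positive numbers $y<z$ having the same sum. Then*
$$F(a')-F(a)=(a_ia_j-yz)\,\frac{\phi(z)-\phi(y)}{z-y}.\tag{4.5}$$

Part (a) restates the classical formula for a sum of exponential variables. Part (b) is a finite form of the differential identity in Lemma 5.1 of Rinott, Scarsini and Yu (2012).

For the rest of this section let $0<a_1<\dots<a_m$ and $P=P_a$. Let $d(x)$ be the distance from $x$ to the nearest permutation of $a$. If $g$ is smooth, then $(P^2g)[x]$ and its gradient vanish at every permutation of $a$. Hence (4.1) gives, for each compact interval $J$ containing the $a_i$,
$$\big|(P^2g)[x]\big|\le C_{a,J}\,\|g\|_{C^{m+1}(J)}\,d(x)^2,\qquad x\in J^m.\tag{4.6}$$
We say that $\Psi=P^2g$, with $g$ smooth, *exposes* $a$ if $\Psi[x]\le-\gamma\,d(x)^2$ on $\mathcal A$ for some $\gamma>0$. All our examples rest on the following result.

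**Proposition 4.2.** *Suppose $2K>m$ and $a$ is exposed by a polynomial of degree $m+2K-1$ with negative leading coefficient. Then $a$ is realizable with $K$ types. Moreover, every exposed allocation is realizable.*

To expose an allocation we eliminate its competitors in stages. Fix $\tau>0$ smaller than half of every $a_{i+1}-a_i$. Call a smooth function $\Psi$ *admissible* if, for all $i$,
$$\Psi(a_i)=0\quad\text{and}\quad P'(a_i)\Psi(t)\le0\ \text{ for }|t-a_i|\le\tau.$$
Let $\mathcal A^\uparrow$ be the set of nondecreasing vectors in $\mathcal A$. For compact sets $E'\subset E\subset\mathcal A^\uparrow$, write $E\to E'$ if some function $G$ satisfies $G\le0$ on $E$ and $G<0$ on $E\setminus E'$, and is a uniform limit on $E$ of divided differences of admissible functions.

**Proposition 4.3.** *If $\mathcal A^\uparrow=E_0\to E_1\to\dots\to E_n=\{a\}$ for some choice of $\tau$, then $a$ is exposed.*

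**Remark 4.4.** If a compact interval $J$ contains all the $a_i$, then $\mathcal A^\uparrow\to\mathcal A^\uparrow\cap J^m$. Indeed, take a smooth $\Psi$ that vanishes on $J$ and has $\Psi^{(m-1)}<0$ off $J$, and apply (4.1). This $\Psi$ is negative to the right of $J$ and has sign $(-1)^m$ to the left, so it is admissible.

## 5 Proofs of the main results

We begin with Proposition 4.1 and the restrictions on best responses that follow from it. We then prove Propositions 4.2 and 4.3. Two further lemmas supply the examples.

**Proof of Proposition 4.1.** (a) For distinct positive $a_i$, partial fractions give
$$\mathbb P(S_a>w)=\sum_i\frac{a_i^{m-1}e^{-w/a_i}}{P_a'(a_i)}.$$
Thus $F(a)=\Phi[a]$, and continuity covers repeated coordinates. Applying this to $m+1$ gladiators and using Leibniz's rule gives $F(a,t)=t\,\Phi[a,t]+\Phi[a]$.

(b) By continuity we may assume that all coordinates of $a$ are positive. Newton's interpolation formula reads
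$$\Phi=I+P_a\phi,\tag{5.1}$$
where $I$ is a polynomial of degree less than $m$. Since $I[a']=I[a]=F(a)$, rule (4.2) gives
$$F(a')-F(a)=\big((t-a_i)(t-a_j)\phi\big)[y,z].$$
The quadratic factor equals $a_ia_j-yz$ at both $y$ and $z$. ∎

**Proof of Theorem 3.2(a).** Suppose that $\beta<2\alpha$ and $\alpha<2\beta$. Then the interval
$$\max(0,\alpha-\beta)<u<\min(\alpha/2,\ \alpha-\beta/2)$$
is nonempty. For $u$ in this interval, put
$$t_1=p+u,\quad t_2=q-u,\quad t_3=s-\alpha+u,\quad t_4=r+\alpha-u.$$
Then $p<t_1<t_2<q\le r<t_3<t_4<s$. Each of the four replacements
$$(p,q)\mapsto(t_1,t_2),\quad(p,s)\mapsto(t_2,t_3),\quad(r,s)\mapsto(t_3,t_4),\quad(q,r)\mapsto(t_1,t_4)$$
preserves the sum of the pair. The first three increase its product, and the last decreases it. None of them can increase $F$, so (4.5) yields
$$\phi(t_1)\le\phi(t_2)\le\phi(t_3)\le\phi(t_4)\le\phi(t_1).$$
Since $t_3-t_1=s-q$, we have $\phi(t)=\phi(t+s-q)$ for all $t$ in an open interval. By analyticity $\phi$ is periodic on $(0,\infty)$, which contradicts (4.4). ∎

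**Proof of Theorem 3.1(a) and (b).** Let $a$ be a best response. Deleting its zero coordinates, we may assume that it is an interior maximizer. By Proposition 4.1(a) and (4.3), $\phi$ takes a common value $\lambda>0$ at all the ranks $v_0,v_1,\dots$.

Choose one gladiator of each rank. In these coordinates the Hessian of $F$ has diagonal entries $2\phi'(v_j)$ and off-diagonal entries $\phi[v_i,v_j]=0$. Therefore
$$\sum_j\phi'(v_j)\,\xi_j^2\le0\quad\text{whenever}\quad\sum_j\xi_j=0.\tag{5.2}$$
In particular, if $\phi'>0$ at one rank, then $\phi'<0$ at all the others.

We shall show that in both cases $\phi-\lambda$ has at most $2K$ positive zeros, counted with multiplicity. This implies that
$$\text{at most $K$ positive zeros of $\phi-\lambda$ have $\phi'\le0$.}\tag{5.3}$$
Indeed, suppose there are $i$ zeros with negative slope and $j$ multiple zeros. Between two consecutive zeros with negative slope lies a zero of odd multiplicity, which either has positive slope or has multiplicity at least three. Hence $i+2j+(i-1)\le2K$, so $i+j\le K$. Together, (5.2) and (5.3) allow at most $K+1$ ranks.

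(b) We use Descartes' rule for Laplace transforms: the number of real zeros of the transform, with multiplicity, is at most the number of sign changes of the function transformed (Pólya and Szegő, 1976, Part V, Problem 80).

The density of $W$ is $f(w)=\sum_{k=1}^K\gamma_kw^{n_k-1}e^{-\sigma_kw}$, with $\gamma_k,\sigma_k>0$. Define signed measures on $[0,\infty)$ by
$$\nu_1=-\lambda\delta_0+\sum_{k:\,n_k=1}\gamma_k\delta_{\sigma_k},\qquad \nu_n=\nu_{n-1}([0,\sigma])\,d\sigma+\sum_{k:\,n_k=n}\gamma_k\delta_{\sigma_k}.$$
Integration creates no sign changes, and each of the $K$ positive atoms creates at most two. For $n>\max_kn_k$, the measure $\nu_n$ has a density, and its Laplace transform is $w^{1-n}(f(w)-\lambda)$. So $f-\lambda$ has at most $2K$ sign changes.

Replacing a function $u(y)$ by
$$\mathbb E\,u(y+a_iX_i)=a_i^{-1}e^{y/a_i}\int_y^\infty u(w)e^{-w/a_i}\,dw$$
creates no sign changes on $(0,\infty)$, by Rolle's theorem. Hence $g(y)=\mathbb Ef(y+S_a)-\lambda$ has at most $2K$ sign changes. Since
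$$\phi(t)-\lambda=t^{-1}\int_0^\infty g(y)e^{-y/t}\,dy,$$
Descartes' rule gives the required bound on the zeros.

(a) Here $R$ is a mixture of $K$ functions $\prod_jt/(t+b_j)$, each with at most two factors. By (5.1) and (4.4), $\phi$ is rational and vanishes at infinity. Its poles, with multiplicity, are among those of $R$. So $\phi-\lambda$ has at most $2K$ complex zeros, and at most $2K-1$ if some lineup has a single gladiator.

Suppose there are $K+1$ ranks. By (5.2) and (5.3), we may label them so that $\phi'(v_0)>0$ and $\phi'(v_j)<0$ at $v_1<\dots<v_K$. There is a further zero between each $v_j$ and $v_{j+1}$, for $1\le j<K$. This accounts for $2K-1$ zeros.

If every lineup has two gladiators, let $-b$ be the pole of $R$ nearest to $0$. As $t\downarrow-b$ we have $R(t)\to+\infty$ and $t^{m-1}/P_a(t)<0$, so $\phi(t)\to-\infty$. This gives one more zero in $(-b,v_1)$.

In either case we have found all the zeros. They are real and simple, their slopes alternate, and the slope is negative only at $v_1,\dots,v_K$. The sum of the residues of $1/(\phi-\lambda)$ equals its coefficient of $1/t$ at infinity. By (4.4),
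$$\sum_{\phi(z)=\lambda}\frac1{\phi'(z)}=-\frac{\mathbb P(S_a\le W)}{\lambda^2}<0.$$
Put $\xi_j=1/|\phi'(v_j)|$ for $j\ge1$, and $M=\sum_{j\ge1}\xi_j$. The last display gives $M>1/\phi'(v_0)$. With $\xi_0=-M$, the sum in (5.2) equals $M^2\phi'(v_0)-M>0$, a contradiction. ∎

**Proof of Proposition 4.2.** Up to a positive factor and an additive constant, the divided difference of the exposing polynomial on $\mathcal A$ is
$$G_{u^*}=-h_{2K}-\sum_{j=0}^{2K-3}u_j^*\,h_{j+2}$$
for some vector $u^*$. Define $G_u$ in the same way for other vectors $u$. For weights $\omega_k$ and nodes $\sigma_k$, $1\le k<K$, put
$$\Delta_j=(j+1)\sum_k\omega_k\sigma_k^j-1.$$

The Gauss–Legendre rule on $[0,1]$ with $K-1$ nodes has positive weights and distinct nodes in $(0,1)$, and it gives $\Delta_0=\dots=\Delta_{2K-3}=0$. It assigns the value zero to $\prod_k(\sigma-\sigma_k)^2$, whose integral is positive, so $\Delta_{2K-2}=-\kappa<0$.

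At this rule, the Jacobian of $(\omega,\sigma)\mapsto(\Delta_0,\dots,\Delta_{2K-3})$ is a rescaled confluent Vandermonde matrix, and so is invertible. For $(u,\varepsilon)$ near $(u^*,0)$ we can therefore choose positive $\omega_k,\sigma_k$, analytic in $(u,\varepsilon)$ and equal to the Gauss–Legendre values at $\varepsilon=0$, such that
$$(-1)^j\Delta_j=-\kappa\,\varepsilon^{2K-2-j}u_j,\qquad0\le j\le2K-3.$$

For $\varepsilon>0$, let type $K$ have one gladiator of strength $1/\varepsilon$. Let type $k<K$ have two gladiators and total strength $2/(\varepsilon\sigma_k)$. Give these types probabilities proportional to $1$ and $\omega_k/\sigma_k^2$, respectively. When all types split evenly, $R(t)$ is a positive multiple of
$$\frac{\varepsilon t}{1+\varepsilon t}+\sum_{k<K}\frac{\omega_k\varepsilon^2t^2}{(1+\varepsilon\sigma_kt)^2}=\varepsilon t+\sum_{j\ge0}\Delta_j(-\varepsilon t)^{j+2}.$$
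By Proposition 4.1(a) and (4.3), $F$ is a positive multiple of $\varepsilon c+\kappa\varepsilon^{2K}G_{u,\varepsilon}$ on $\mathcal A$. Here $G_{u,\varepsilon}(x)$ is symmetric in $x$ and analytic in $(u,\varepsilon,x)$, including at $\varepsilon=0$, and $G_{u,0}=G_u$.

The gradients of $h_1,\dots,h_m$ at $a$ are linearly independent, because the $a_i$ are distinct. Also $m-2\le2K-3$. By the implicit function theorem, we can choose $u=u(\varepsilon)\to u^*$ so that $a$ is a critical point of $G_{u,\varepsilon}$ on $\mathcal A$. The difference $G_{u,\varepsilon}-G_{u^*}$ then tends to zero in $C^2(\mathcal A)$ and is critical at every permutation of $a$. For small $\varepsilon$ it follows that
$$G_{u,\varepsilon}(x)-G_{u,\varepsilon}(a)\le-\gamma'd(x)^2$$
with $\gamma'>0$. So the best responses are exactly the permutations of $a$.

It remains to check dominance. By Proposition 4.1(a), with the teams interchanged, a lineup $(b-v,b+v)$ beats $x\in\mathcal A$ with probability $H[b-v,b+v]$, where $H(t)=t\prod_it/(t+x_i)$. This is the average of $H'$ over $[b-v,b+v]$.

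The function $H'(t)$ is the winning probability of $(t,t)$, so it is increasing. For $t>c$,
$$H'(t)=1-h_2(x)t^{-2}+2h_3(x)t^{-3}-\cdots,$$
where $h_2\ge c^2/2$ and $0\le h_j\le c^j$. So there are $T,\eta>0$, independent of $x$, such that $H'\le1-\eta$ on $[0,T]$ and $H'$ is strictly concave on $[T,\infty)$. The tangent to $H'$ at $b$ has positive slope and intercept $1-O(b^{-2})$. For large $b$ it therefore lies strictly above $H'$ on $[0,\infty)\setminus\{b\}$. Averaging shows that $v=0$ is strictly best against every $x$. This applies to all types with two gladiators when $\varepsilon$ is small.

For the last assertion, suppose $P^2g$ exposes $a$. Approximate $g$ in $C^{m+1}([0,c])$ by a polynomial, and subtract a tiny positive multiple of a high power of $t$ of suitable parity. By (4.6), this gives an exposing polynomial to which the first assertion applies. ∎

**Proof of Proposition 4.3.** Admissible functions form a convex cone and have double zeros at the $a_i$. By (4.1), they satisfy $\Psi[x]\le0$ when $d(x)\le\tau$. Also by (4.1), the function $\Psi_*=-P^2P'$ satisfies $\Psi_*[x]\le-\gamma d(x)^2$, for some $\gamma>0$, on an open neighborhood $V\subset\{d<\tau\}$ of $a$.

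By backward induction we find admissible $\Psi_j$ with $\Psi_j[x]<0$ on $E_j\setminus V$. Start with $\Psi_n=0$. Given $\Psi_{j+1}$, the set of $x\in E_j\setminus V$ with $\Psi_{j+1}[x]\ge0$ is compact and disjoint from $E_{j+1}$. If $G$ witnesses $E_j\to E_{j+1}$, then $\Psi_{j+1}[x]+MG(x)<0$ on $E_j\setminus V$ for large $M$. Replacing $G$ by a close admissible approximation gives $\Psi_j$.

Finally, $\Psi_0+\eta\Psi_*$ exposes $a$ for small $\eta>0$. ∎

The next lemma adds one rank at the price of three degrees.

**Lemma 5.1.** *For every $m\ge2$, some allocation with $m$ distinct positive coordinates is exposed by a polynomial of degree $3m-1$ with leading coefficient $-1$.*

**Proof.** For $m=2$, take any $0<a_1<a_2$ and $\Psi=-tP^2$. On $\mathcal A$ we have $P(x_1)=P(x_2)$, so $\Psi[x]=-P(x_1)^2$, as required.

Suppose that $\Psi$ exposes $a\in\mathbb R^m$, with total $c$, as in the statement. Put
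$$\Psi_\delta(t)=\delta^{3m-1}\Psi(t/\delta),\qquad\Theta_\delta(t)=\Psi_\delta(t)\,(t-\theta)(t-1)^2.$$
We show that $\Theta_\delta$ exposes $(\delta a,1)$ for a suitable $\theta\in(0,1/2)$ and all small $\delta>0$.

*The limit $\delta=0$.* On the unit simplex in $\mathbb R^{m+1}$,
$$\Theta_0[x]=-D_{2m}+\theta D_{2m-1},\qquad D_j=h_{j+2}-2h_{j+1}+h_j.$$
We claim that $D_j(x)>0$ if $j\ge2$ and $x$ is not a vertex. In terms of the elementary symmetric polynomials, with $e_1=1$, we have $D_2=e_2^2-e_4$. This is positive because $e_2>0$ and $e_2^2\ge6e_4$.

The sequence $1,-1,D_0,D_1,\dots$ lists the coefficients of $(1-z)^2/\prod_i(1-x_iz)$. The coefficients of $(1-z)^2$ have the sign pattern $+,-,+$, where zeros are allowed. Dividing a series $\sum_j f_jz^j$ by $1-x_iz$, with $x_i>0$, replaces the numbers $f_jx_i^{-j}$ by their partial sums. These sums rise, then fall, then rise, so the pattern is preserved. At the last division, the partial sum is negative at index $1$ and positive at index $4$. The final rise has therefore begun by index $4$, which proves the claim.

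Near a vertex, put $\eta=1-\max_ix_i$. Applying (4.2) to $D_j=(t^{m+j}(t-1)^2)[x]$ gives $D_j=\eta^2+O(\eta^3)$ for $j\ge2$. Thus $D_{2m-1}/D_{2m}$ is bounded off the vertices. Fix $\theta$ so small that $\Theta_0[x]<0$ except at the vertices.

*Small $\delta>0$.* Write $x=(y,z)$, where $z$ is the largest coordinate. Put $\eta=\sum_iy_i$, so that $z=1+\delta c-\eta$. For small $\eta$ and $\delta$, (4.2) gives
$$\Theta_\delta[x]\le-\tfrac14(\eta-\delta c)^2+(\Psi_\delta g_z)[y],\qquad g_z(t)=\frac{(t-\theta)(t-1)^2}{t-z}.\tag{5.4}$$
The polynomial $\Psi_\delta(t)$ is homogeneous of degree $3m-1$ in $(t,\delta)$. By (4.1), the last term of (5.4) is $O((\delta+\eta)^{2m})$. Since $2m\ge4$, there is $\eta_0>0$, independent of $\delta$, such that $\Theta_\delta[x]<0$ for $2\delta c\le\eta\le\eta_0$. For $\eta\ge\eta_0$ the same holds when $\delta$ is small, by continuity from $\delta=0$.

For $\eta\le2\delta c$, put $y=\delta\xi$. Then $g_z(\delta t)=\theta+O(\delta)$ in $C^{m+1}([0,2c])$. By (4.6) and (5.4),
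$$\delta^{-2m}\Theta_\delta[x]\le-\tfrac14\delta^{2-2m}\Big(\sum_i\xi_i-c\Big)^2+\theta\Psi[\xi]+O(\delta)\,d(\xi)^2.$$
For large $M$ there is $\gamma'>0$ such that
$$\Psi[\xi]-M\Big(\sum_i\xi_i-c\Big)^2\le-\gamma'd(\xi)^2\qquad\text{for }\xi\ge0,\ \sum_i\xi_i\le2c.$$
Near $a$ this holds because the left side has zero value, zero gradient and, for large $M$, negative definite Hessian at $a$. Away from the permutations of $a$ it holds by compactness.

Since $\delta^{2-2m}\to\infty$, we obtain $\Theta_\delta[x]\le-\frac12\theta\gamma'\delta^{2m}d(\xi)^2$ for small $\delta$. The distance from $x$ to the nearest permutation of $(\delta a,1)$ is $O(\delta\,d(\xi))$, so $\Theta_\delta$ exposes $(\delta a,1)$. ∎

**Proof of Theorem 3.1(c).** Apply Lemma 5.1 and Proposition 4.2 with $m=K$, noting that $3m-1=m+2K-1$. ∎

The remaining examples need a way to eliminate allocations that place a gladiator between two clusters. Let $k=k_1+k_2$ with $k_1,k_2\ge1$, and put $\rho_k=10^{-6}k^{-5}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Define
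$$\psi(t)=t^{k_1}(t-1)^{k_2}\big(t-\tfrac12\big),\qquad\psi_N(t)=\psi(t)\,\chi(Nt)\,\chi(N(1-t)).$$

**Lemma 5.2.** *Let $y\in[-\rho_k,1+\rho_k]^k$ satisfy $|\sum_iy_i-k_2|\le\rho_k$. Let $\mu$ be analytic on $|z|\le10k$, real on the real axis, and satisfy $|\mu-1|\le\rho_k$ on that disc. Then $(\mu\psi_N)[y]$ converges as $N\to\infty$, uniformly in $y$ and $\mu$, to a limit $G\le0$. If some $y_i\in(0,1)$, then $G<0$.*

**Proof.** Order $y$ increasingly. Let $y'$ consist of its first $k_1$ entries and $y''$ of the rest. From $(k_2+1)y_{k_1}\le k_2+k_1\rho_k$ we get $y_{k_1}\le1-1/(2k)$. Put
$$w(z)=\frac{\mu(z)\,z^{k_1}(z-\frac12)}{P_{y'}(z)},\qquad\zeta=\frac1{500k^3}.$$
We have $w(1)>0$. Estimating factor by factor shows that $0.9\le|w(z)/w(1)|\le1.1$ for $|z-1|\le1/(100k^2)$. For real $t$ with $|t-1|\le\zeta$, Cauchy's estimate then gives $|w^{(j)}(t)|\le2\,j!\,(200k^2)^jw(t)$. By Leibniz's rule,
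$$\frac{d^{k_2-1}}{dt^{k_2-1}}\big[(t-1)^{k_2}w\big]=k_2!\,(t-1)\,w\sum_{j=0}^{k_2-1}\binom{k_2-1}j\frac{(t-1)^jw^{(j)}}{(j+1)!\,w}.\tag{5.5}$$
The term $j=0$ equals $1$, and each term $j\ge1$ has modulus at most $(2/5)^j$. So (5.5) has the sign of $t-1$ for $|t-1|\le\zeta$.

The function $\psi-\psi_N$ has one piece supported in $[1-1/N,\infty)$ and another in $(-\infty,1/N]$. The first converges to $\psi\mathbf 1_{\{t>1\}}$ in $C^{k_2-1}$. By the first rule of (4.2), its contribution to $(\mu(\psi-\psi_N))[y]$ converges uniformly to
$$\big((t-1)^{k_2}w\,\mathbf 1_{\{t>1\}}\big)[y''].$$
This is nonnegative by (4.1) and (5.5). The reflection $t\mapsto1-t$ interchanges $k_1$ and $k_2$, and multiplies both $\psi$ and the divided difference by $(-1)^{k-1}$. It therefore gives the same conclusion for the other piece. Thus $G$ exists and $G\le(\mu\psi)[y]$.

By (4.3),
$$\psi[y]=\tfrac12\sum_iy_i(y_i-1)+\tfrac12\Big(\sum_iy_i-k_2\Big)^2.$$
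On the circle $|z|=10k$ we have $|\psi/P_y|\le15k$, so
$$\big|((\mu-1)\psi)[y]\big|=\Big|\frac1{2\pi i}\oint\frac{(\mu-1)\psi}{P_y}\,dz\Big|\le150k^2\rho_k.$$
If some $y_i\in[\zeta,1-\zeta]$, it follows that $G\le-\zeta/4+k\rho_k+150k^2\rho_k<0$.

Otherwise, the condition on the sum forces $y'$ to lie within $\zeta$ of $0$ and $y''$ within $\zeta$ of $1$. By the second rule of (4.2), $G$ is then the sum of
$$\big((t-1)^{k_2}w\,\mathbf 1_{\{t<1\}}\big)[y'']$$
and its reflected counterpart. By (4.1) and (5.5), the displayed term is nonpositive, and it is negative if some entry of $y''$ is below $1$. The counterpart is nonpositive, and it is negative if some entry of $y'$ is above $0$. ∎

Below we use increasing affine changes of variable freely, since they multiply divided differences by positive constants. We also take $\tau$ sufficiently small.

**Proof of Theorem 3.2(b).** We apply Proposition 4.3. Remark 4.4 confines $x$ to $[p,s]^4$. The remaining steps are invariant under replacing $\Psi(t)$ by $-\Psi(p+s-t)$ and reflecting all the points. So we may assume $\beta>2\alpha$.

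Map $[q,r]$ to $[0,1]$, and use Lemma 5.2 with $k_1=k_2=2$ and $\mu=1$. Its hypotheses hold because $\rho_4>10^{-10}$. The functions $\psi_N$ are admissible: they are nonpositive near $q$ and nonnegative near $r$, while $P'(q)>0>P'(r)$. This step leaves only those $x$ with $x_1,x_2\in[p,q]$ and $x_3,x_4\in[r,s]$.

Return to the original variable and put $o=(r+s)/2$. The constraint on the total gives $|x_3+x_4-2o|\le\alpha$. Since $\alpha<\beta/2$, there is a smooth $\Psi$ that

- vanishes off $(r,s)$,
- is positive on $(r,o)$ and negative on $(o,s)$, and
- equals $o-t$ for $|t-o|\le\alpha$.

It is admissible, and $\Psi[x]=(\Psi/Q)[x_3,x_4]$ with $Q(t)=(t-x_1)(t-x_2)$. If $x_3<o<x_4$, this is negative unless $(x_3,x_4)=(r,s)$, where it is zero. Otherwise both $x_3$ and $x_4$ lie within $\alpha$ of $o$. In that range,
$$(\Psi/Q)'=-\frac{1+(o-t)Q'/Q}{Q}<0,$$
because $0<Q'/Q\le2/(r-q)$. So this step leaves only $(x_3,x_4)=(r,s)$.

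Now $x_1+x_2=p+q$. Take a smooth $\Psi_1$ that vanishes off $(p,q)$, is positive on its left half and negative on its right half, and has negative derivative at the midpoint. Then $(t-r)(t-s)\Psi_1$ is admissible. Its divided difference is $\Psi_1[x_1,x_2]$, which is negative unless $x=a$. Propositions 4.3 and 4.2 complete the proof. ∎

**Proof of Theorem 3.3.** *Upper bounds.* Order the $L$ strengths, and pair the first with the second, the third with the fourth, and so on. By Theorem 3.2(a), any two of the $j=\lfloor L/2\rfloor$ resulting gaps differ by a factor of at least $2$. Hence $2^{j-1}\delta\le1$, which gives the bound in (a).

For (b), take $c=1$ and $j=\lfloor m/2\rfloor$, and discard the null set of allocations with ties. By the same argument, a best response has $j$ disjoint pairs whose gaps are at most $1,\frac12,\dots,2^{1-j}$. There are at most $m^m$ choices of these pairs. For each choice, the points of $[0,1]^m$ that satisfy the inequalities have volume at most $2^{j-j(j-1)/2}$. They include the segments from the origin to the allocations in question. Since the solid unit simplex has volume $1/m!$, the relative volume is at most $m^m\,m!\,2^{j-j(j-1)/2}$, as required.

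*The construction.* For $k\ge1$ put $\varepsilon_k=\rho_k/(4k)$. For $k\ge2$ put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. Define
$$\eta_1=1,\qquad\eta_k=\varepsilon_k^3\,\eta_{k_1}\eta_{k_2}.$$
We build a binary tree of closed intervals, called cells, each with an integer size. The root is $[1,2]$ and has size $m$. A cell of size $k\ge2$ and length $\ell$ has two children:

- at its right end, a subinterval of size $k_2$ and length $\varepsilon_k\ell$;
- at its left end, a subinterval of size $k_1$ and length $\varepsilon_k^3\eta_{k_2}\ell$.

By induction, the cell and all its descendants have length at least $\eta_k\ell$. With $D=\lceil\log_2m\rceil$, there are at most $2^j$ cells at depth $j$, each of size at most $2^{D-j}$. Therefore
$$\log(1/\eta_m)=O\Big(\sum_{j=0}^D2^j(D-j+1)\Big)=O(m).\tag{5.6}$$

Choose $a_1<\dots<a_m$ arbitrarily, one in the interior of each cell of size $1$, and let $c=\sum_ia_i$. We claim that $a$ is exposed.

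First confine $x$ to $[1,2]^m$ by Remark 4.4. Then visit the cells depth first, right child before left. When a cell $J$ is visited, call a cell *waiting* if it is the left child of an ancestor whose right child contains $J$. We maintain the following description of the surviving $x\in\mathcal A^\uparrow$:

- if $a_i$ lies in $J$ or in a waiting cell, then $x_i$ lies in the same cell;
- for all other $i$, $x_i=a_i$.

Let $J$ have size $k$ and length $\ell$. If $k=1$ and $a_i\in J$, take a smooth $\Psi$ that equals $-P'(a_i)(t-a_i)^2$ on $J$ and vanishes outside a small neighborhood of $J$. It is admissible, and $\Psi[x]=\Psi(x_i)/P_x'(x_i)$ is negative unless $x_i=a_i$. This maintains the description.

Suppose $k\ge2$. Consider a waiting cell whose parent has size $n>k$ and length $\ell'$. Then $\varepsilon_n\eta_{\lceil n/2\rceil}\ell'\le\ell\le\varepsilon_n\ell'$. So the waiting cell has length at most $\varepsilon_n^2\ell$, and its distance from $J$ is at least $\ell'/2\ge\ell/(2\varepsilon_k)$. The ancestors of $J$ have distinct sizes, so
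$$\sum_{a_i\notin J}|x_i-a_i|\le\ell\sum_{n>k}n\varepsilon_n^2\le\varepsilon_k\ell.\tag{5.7}$$

Map the gap between the children of $J$ to $(0,1)$, so that now $1\le\ell\le2$. Let $y$ consist of the $k$ coordinates of $x$ in $J$. Then $J\subset[-2\varepsilon_k,1+2\varepsilon_k]$, and (5.7) gives
$$\Big|\sum_iy_i-k_2\Big|\le2(k+1)\varepsilon_k\le\rho_k.$$
Put
$$\mu(z)=\prod_{a_i\notin J}\frac{z-a_i}{z-x_i}.$$
Only the factors from waiting cells differ from $1$, and their denominators have modulus at least $1$ on $|z|\le10k$. By (5.7), $|\mu-1|\le e^{2\varepsilon_k}-1\le\rho_k$ on that disc.

The functions $\psi_N(t)\prod_{a_i\notin J}(t-a_i)$ vanish on a fixed neighborhood of every $a_i$, so they are admissible. By (4.2), their divided differences at $x$ equal $(\mu\psi_N)[y]$. Lemma 5.2 therefore eliminates every $x$ with a coordinate in the gap. The condition on the sum then puts $k_1$ coordinates in the left child and $k_2$ in the right child. This again maintains the description.

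After the last visit only $a$ survives. By Propositions 4.3 and 4.2, $a$ is realizable.

*Lower bounds.* We have $c\le2m$, and the $a_i$ differ pairwise by at least $\eta_m/2$. With (5.6), this completes (a).

For (b), start from the midpoints of the cells of size $1$. Move each of the first $m-1$ coordinates by less than $\eta_m/(2m)$, and adjust the last to preserve the total. Every coordinate stays in the interior of its cell, so all these allocations are realizable. Their relative volume is at least $(\eta_m/(2m^2))^{m-1}$, which is at least $C^{-m^2}$ by (5.6). ∎

## 6 Comments and extensions

Theorem 3.2(a) and the upper bounds in Theorem 3.3 use nothing about $W$ except that it is positive, finite and independent of the $X_i$. They therefore apply to mixed equilibria, to games with private information on both sides, and to races in which a team must outlast several rivals. They also apply to the power allocation problem of Abbe, Huang and Telatar (2013) when the noise level or the required rate is random and independent of the fading.

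In the games of Proposition 4.2 the opponent is much stronger than team $A$, and the gain from unequal strengths can be very small. Our theorems concern exact optimality and give no useful lower bound on that gain. The proofs of Theorems 3.2(b) and 3.3 produce finitely many types but do not estimate their number.

For evenly split lineups of arbitrary size, Theorem 3.1 leaves two possibilities for the largest number of ranks, namely $K$ and $K+1$. Rinott, Scarsini and Yu (2012) show that the first is correct when $K=1$. We do not know which is correct for $K\ge2$.

## References

Abbe, E., Huang, S.-L. and Telatar, E. (2013). Proof of the outage probability conjecture for MISO channels. *IEEE Trans. Inform. Theory* 59. arXiv:1103.5478.

Adamo, T. and Matros, A. (2009). A Blotto game with incomplete information. *Econom. Lett.* 105.

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15.

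de Boor, C. (2005). Divided differences. *Surv. Approx. Theory* 1.

Borel, E. (1921). La théorie du jeu et les équations intégrales à noyau symétrique. *C. R. Acad. Sci. Paris* 173.

Brazitikos, S., Tang, C. and Tkocz, T. (2026). Moments of sums of exponentials, beyond CHS. arXiv:2602.03058.

Gross, O. and Wagner, R. (1950). A continuous Colonel Blotto game. RAND Memorandum RM-408.

Hart, S. (2008). Discrete Colonel Blotto and General Lotto games. *Internat. J. Game Theory* 36.

Kaminsky, K. S., Luks, E. M. and Nelson, P. I. (1984). Strategy, nontransitive dominance and the exponential distribution. *Austral. J. Statist.* 26.

Paarporn, K., Chandan, R., Alizadeh, M. and Marden, J. R. (2021). A General Lotto game with asymmetric budget uncertainty. arXiv:2106.12133.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Rinott, Y., Scarsini, M. and Yu, Y. (2012). A Colonel Blotto gladiator game. *Math. Oper. Res.* 37. Results are numbered as in arXiv:1205.5788.

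Roberson, B. (2006). The Colonel Blotto game. *Econom. Theory* 29.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.

Yu, Y. (2017). On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables. *Ann. Appl. Probab.* 27.
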